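# Arc-by-Arc Convexification Is Worst-Case Optimal among Subexponential Linear Models for Piecewise Linear Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multicommodity flow problems on directed networks, in which each arc pays a finite, nondecreasing, piecewise linear function of its load. Strong models for these problems convexify the cost one arc at a time. We show that, for unsplittable flows, this is optimal in the worst case. For every set of such cost functions, convex or not, and every set of demands, no linear model of size $2^{n^{o(1)}}$ has a smaller integrality gap than the arc-by-arc convexification. The result needs no complexity assumption, and covers all extended formulations in which the cost multipliers of the arcs enter only the objective. For convex costs, we project the strong model of Fortz, Gouveia and Joyce-Moniz onto their smallest basic model, with no increase in size. For positive slopes and arbitrary demands, we compute the gap of the projected model and show that it is already optimal. For splittable flows with non-convex costs, we identify optimal models in two cases: arbitrary demands, and equal demands that divide the breakpoints.

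*Keywords:* Networks, Unsplittable flows, Integer programming, Extended formulations, Integrality gap

## 1. Introduction

This paper is about the limits of linear programming (LP) models for multicommodity flow problems with piecewise linear costs. Fortz, Gouveia and Joyce-Moniz [1] obtain very tight bounds for the unsplittable problem by disaggregating the flow variables and adding inequalities that each involve a single arc. Their LPs are large, and they ask for a model that is both compact and strong. Much related work also strengthens one arc at a time [2, 3, 4, 5]. One may hope that variables or inequalities coupling several arcs would give a better guarantee. We show that, in the standard framework of extended formulations, they do not.

We first define the problems. An *instance* $I$ has a directed graph $G=(V,A)$ and a set $K$ of commodities. Commodity $k$ has origin $o_k$, destination $d_k$ and rational demand $\rho_k>0$. The size of $I$ is $n=|A|+|K|$. A *routing* gives each commodity a unit flow $x^k$ from $o_k$ to $d_k$. In the unsplittable problem this flow must be a path, and in the splittable problem it is unrestricted. The cost of a routing is $\sum_a g_a(\sum_k\rho_kx_a^k)$, and $\mathrm{opt}(I)$ is the least cost.

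Throughout, a *cost function* is a nondecreasing, lower semi-continuous, piecewise linear map $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. Its segments are indexed by a finite set $S$, its breakpoints are $0=b^0<b^1<\dots<b^{|S|}=\infty$, and $g(l)=f^s+c^sl$ on $(b^{s-1},b^s]$. Overloads may thus be expensive, but there are no hard capacities.

For weights $w\in\mathbb R_{\ge0}^A$, let $I(w)$ be the instance with costs $w_ag_a$. Following [6, 7], a *formulation* of $I$ consists of:

- a polyhedron $Q$, in any dimension;
- a point $q_x\in Q$ for each routing $x$;
- an affine function $\Phi_w$ for each $w$, such that $\Phi_w(q_x)$ is the cost of $x$ in $I(w)$.

Its *size* is the number of inequalities describing $Q$, and its *bound* for $w$ is $\inf_Q\Phi_w$. The constraints may depend in any way on the network, the commodities and the functions $g_a$, but not on $w$. All the LP relaxations in [1] have this form.

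A *class* consists of all instances with cost functions in a set $\mathcal G$ and demands in a set $D$. A *model* assigns a formulation to each instance of the class. It is *subexponential* if these formulations have size $2^{n^{o(1)}}$. Its *gap* is the supremum, over instances and weights with positive optimum, of the ratio of the optimum to the bound. The ratio is infinite if the bound is not positive.

Our results are the following.

1. For unsplittable flows and every class, no subexponential model has a smaller gap than the Arc Model, which convexifies each arc separately (Theorem 5 and Corollary 6). The Arc Model has polynomial size when $D$ is finite.
2. For convex costs, the Strong Model of [1] is equivalent to a model with one cost inequality per arc and segment, and no disaggregated variables (Theorem 7). For positive slopes and arbitrary demands, this model has the least gap of all subexponential models (Theorem 8).
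3. For equal demands that divide the breakpoints, the known strong models for non-convex costs have the least gap, for both unsplittable and splittable flows (Theorem 9). For splittable flows with arbitrary demands, the basic model already has the least gap (Theorem 10).

Two lines of work are closest to ours. The first concerns convex costs. Makarychev and Sviridenko [8] bound the gap of the Arc Model by the Poisson ratio defined in Section 4. Paccagnan and Gairing [9] prove NP-hardness at a Poisson ratio for congestion games with explicitly listed strategies. Feng, Hu and Li [10] replace configuration LPs by compact relaxations in scheduling, in the spirit of our Section 4.

The second line concerns constraint satisfaction problems. Ghosh and Tulsiani [11] show that gaps of the basic LP survive $\Omega(\log n/\log\log n)$ levels of the Sherali–Adams hierarchy. Such gaps imply lower bounds for formulations [7, 12]. We follow this plan, but face three obstacles. Commodities may visit shared arcs in conflicting orders. Our size bound needs polynomially many levels. Finally, a commodity that shares an arc can leave it along another commodity's route, which creates unintended solutions.

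For the first obstacle we adapt a multiscale prediction idea of Drucker [13]. For the second we use locally defined Gaussian vectors, in the manner of Charikar, Makarychev and Makarychev [14]. For the third we combine directions in convex position [15, 16] with random matchings of copies [17].

Section 2 presents the Arc Model, and Section 3 proves the lower bound. Sections 4 and 5 treat the convex and non-convex cases. Section 6 concludes.

## 2. Problem formulation

Let $\mathcal F_k$ be the set of nonnegative unit flows from $o_k$ to $d_k$, and write $\rho(T)=\sum_{k\in T}\rho_k$. The *Arc Model* (AM) chooses, for each arc, a distribution on the sets of commodities that use it:

$$
\begin{aligned}
\min\quad&\sum_{a\in A}\sum_{T\subseteq K}g_a(\rho(T))\,y_a^T\\
\text{s.t.}\quad&x^k\in\mathcal F_k,&&k\in K,\\
&\sum_{T}y_a^T=1,\quad y_a\ge0,&&a\in A,\\
&\sum_{T\ni k}y_a^T=x_a^k,&&a\in A,\ k\in K.
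\end{aligned}
\tag{1}
$$

We denote its value by $z_{AM}(I)$. The model implies every inequality that is valid for the cost and the binary flow variables of an isolated arc. Since costs are nondecreasing, we may cancel cycles in $x^k$ and remove $k$ from some of the sets $T$. Hence AM has a rational optimal solution in which every $x^k$ has acyclic support.

Standard dynamic programming makes AM compact in many cases.

**Lemma 1.** *(a) If the demands have at most $U$ distinct subset sums, AM has an equivalent formulation of size $O(|A||K|U)$.*

*(b) Fix a finite set of continuous cost functions with $c^1>0$. For arbitrary demands and $\varepsilon\in(0,1)$, there is a formulation of size $O(|A||K|^2/\varepsilon)$ whose bound is at least $(1-\varepsilon)z_{AM}(I(w))$ for all $w$.*

*Proof.* (a) Number the commodities. Form a digraph with nodes $(k,l)$, where $l$ is a subset sum of the first $k$ demands, and arcs from $(k-1,l)$ to $(k,l)$ and to $(k,l+\rho_k)$. Its maximal paths are the sets $T$. A distribution on these sets is represented by a unit flow, in which the marginals and the expected cost are linear.

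(b) A linear function needs no treatment. Otherwise, let $b$ be the last finite breakpoint, $c$ the last slope and $\bar c$ the largest slope. For $\eta<1/2$, round the demands down to multiples of $\eta b^1/|K|$. Let $\tilde l$ be the rounded load of $T$, capped at $b$. Put $\tilde g(T)=c^1\rho(T)$ if $\tilde l\le b^1/2$, and otherwise
$$\tilde g(T)=c\rho(T)+g(\tilde l)-c\tilde l-\bar c\eta b^1 .$$
The function $g(l)-cl$ is $\bar c$-Lipschitz and constant beyond $b$. Therefore $(1-4\eta\bar c/c^1)\,g(\rho(T))\le\tilde g(T)\le g(\rho(T))$. Use one digraph as in (a) for each of the two cases, with capped rounded loads as states. Bound a cost variable from below by the expected value of $\tilde g$, and take $\eta=\varepsilon c^1/(4\bar c)$. $\square$

## 3. Formulation complexity

In this section, we turn any single instance on which AM is weak into instances on which every small formulation is weak. The argument treats the unsplittable and the splittable problem together. We write $[m]=\{1,\dots,m\}$.

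It is convenient to start from a more general object. A *system* has a set $K$ of commodities with demands, and a set $A$ of *resources* with cost functions. Commodity $k$ must be routed in its own acyclic digraph $G_k$. Some arcs of $G_k$ are labelled by distinct resources, and the others are free. Here $x_a^k$ is the flow on the arc of $G_k$ labelled $a$, or zero if there is no such arc. Costs, $\mathrm{opt}$ and $z_{AM}$ are defined as before.

An instance yields a system if we let $G_k$ be the acyclic support of $x^k$ in an optimal solution of AM. This preserves $z_{AM}$ and does not decrease the optimum.

We also discretize the flows. For a positive integer $h$, let $\lfloor x\rfloor_h=\lfloor hx\rfloor/h$. The *rounded cost* of a routing is $\sum_ag_a(\sum_k\rho_k\lfloor x_a^k\rfloor_h)$, and $\mathrm{opt}_h$ is its minimum. The rounded cost never exceeds the true cost, and equals it on unsplittable routings. By compactness and lower semi-continuity, $\mathrm{opt}_h\to\mathrm{opt}$ as $h\to\infty$. In the next three lemmas $h$ is fixed, and $C$ denotes a positive upper bound on the values $g_a(\rho(K))$.

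### 3.1. Ordering the resources

A system is *ordered* if its resources have a linear order that increases along every directed path of every $G_k$.

**Lemma 2.** *For every system $I$ and $\varepsilon>0$, there is an ordered system $I'$ with $z_{AM}(I')\le z_{AM}(I)$ and $\mathrm{opt}_h(I')\ge\mathrm{opt}_h(I)-\varepsilon$. It uses only the demands of $I$ and positive multiples of its cost functions.*

*Proof.* Let $r=|A|$. For each $k$, choose a bijection $\mathrm{rk}_k:A\to[r]$ that increases along the paths of $G_k$. Let $J$ be large. A *time* is a string $\sigma\in[r]^J$, and $\sigma_{<j}$ is its prefix of length $j-1$. Put
$$J_k(\sigma,a)=\{j\in[J]:\sigma_j=\mathrm{rk}_k(a)\}.$$

The resources of $I'$ are the triples $(\sigma,a,\mathbf j)$ with $\mathbf j=(j_k)_{k\in K}\in\prod_kJ_k(\sigma,a)$. Such a resource has cost function $g_a/(r^J\prod_k|J_k(\sigma,a)|)$. We order the resources lexicographically by time, breaking ties arbitrarily.

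The commodities of $I'$ are the pairs $(k,u)$, where $u$ is a string of length less than $J$. Commodity $(k,u)$ has demand $\rho_k$ and a copy of $G_k$. In this copy, the arc labelled $a$ is replaced by a path through all resources $(\sigma,a,\mathbf j)$ with $\sigma_{<j_k}=u$, in increasing order. If there are none, the arc becomes free. The times of these resources begin with $u$ followed by $\mathrm{rk}_k(a)$, so $I'$ is ordered.

Each resource $(\sigma,a,\mathbf j)$ is available to exactly one copy of each commodity that can use $a$. The multipliers of $g_a$ sum to at most one. Copying a solution of AM therefore gives $z_{AM}(I')\le z_{AM}(I)$.

Now fix a routing of $I'$, and view the flow of $(k,u)$ as a flow $x^{k,u}$ in $G_k$. Its rounded cost is
$$\mathbb E_\sigma\sum_a\mathbb E_{\mathbf j}\ g_a\Big(\sum_k\rho_k\big\lfloor x_a^{k,\sigma_{<j_k}}\big\rfloor_h\Big).\tag{2}$$
Here $\sigma$ is uniform, the $j_k$ are independent and uniform in $J_k(\sigma,a)$, and a term is omitted if one of these sets is empty. If the $j_k$ were instead uniform in $[J]$, their law would not depend on $a$. The sum over $a$ would then be the expected rounded cost of a routing of $I$, and hence at least $\mathrm{opt}_h(I)$.

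To compare the two laws, fix $k$, $a$ and $e\in\{0,1/h,\dots,1\}$, and consider
$$\frac1J\sum_{j=1}^J\mathbf 1\big[\lfloor x_a^{k,\sigma_{<j}}\rfloor_h=e\big]\Big(\mathbf 1[\sigma_j=\mathrm{rk}_k(a)]-\frac1r\Big).$$
The summands are martingale differences, so this average has second moment at most $1/J$. With probability $1-O(J^{-1/3})$, all these averages are at most $J^{-1/3}$ in absolute value.

For such a time $\sigma$, summing over $e$ gives $|J_k(\sigma,a)|/J=1/r+O(J^{-1/3})$. The two laws of $\lfloor x_a^{k,\sigma_{<j_k}}\rfloor_h$ are then within $O(J^{-1/3})$ in total variation. Thus (2) is at least $\mathrm{opt}_h(I)-O(J^{-1/3})$, with constants independent of the routing. $\square$

### 3.2. Locally consistent solutions

Fix a system $I$ and an integer $m$. A *player* is a pair $(k,i)\in K\times[m]$. A *test* is a pair $\tau=(a,\theta)\in A\times[m]^K$, and it *contains* the players $(k,\theta_k)$.

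An *assignment* $X$ gives each player $(k,i)$ a unit flow $X^{k,i}$ in $G_k$, which must be a path in the unsplittable problem. A *path assignment* uses only paths. The cost of a test is
$$\gamma_\tau(X)=g_a\Big(\sum_k\rho_k\lfloor X_a^{k,\theta_k}\rfloor_h\Big).$$

A *local solution of order $R$* gives, for every set of at most $R$ players, a distribution on the path assignments of that set. These distributions must agree on common subsets. When $R\ge|K|$, each test has an expected cost $\tilde{\mathbb E}\gamma_\tau$ under a local solution.

**Lemma 3.** *For every system $I$ and $\varepsilon>0$, there is $\delta>0$ such that the following holds for all large $m$. There is a nonnegative combination $F=\sum_\tau w_\tau\gamma_\tau$, with $\sum_\tau w_\tau\le|A|$, such that:*

*(a) $F(X)\ge\mathrm{opt}_h(I)-\varepsilon$ for every assignment $X$;*

*(b) some local solution of order $m^\delta$ has $\tilde{\mathbb E}F\le z_{AM}(I)+\varepsilon$.*

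*Proof. The weights.* For each $a$, draw $\Lambda m$ independent uniform tests $(a,\theta)$, each of weight $1/(\Lambda m)$. For fixed $X$, the mean of $F(X)$ is the expected rounded cost of the routing that copies one random player of each commodity. It is therefore at least $\mathrm{opt}_h(I)$. There are at most $(h+1)^{|A||K|m}$ rounded assignments. By Hoeffding's inequality, for a large constant $\Lambda$, property (a) holds with $\varepsilon/2$ with probability $1-o(1)$.

Let $H$ be the incidence graph of the players and the drawn tests. A cycle through $j$ tests requires $j$ coincidences between disjoint pairs of random coordinates. The expected number of such cycles is thus at most $(\Lambda|A||K|)^j$. Take $L=\lfloor\kappa_1\ln m\rfloor$ for a small constant $\kappa_1>0$. With probability $1-o(1)$, deleting $o(m)$ tests makes the girth of $H$ greater than $2L$. This changes $F$ by $o(1)$, so (a) holds. Fix this $F$ and this $H$.

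*A covering graph.* Take a rational optimal solution of AM, decompose its flows into paths, and let $q$ be a common denominator. List the paths of commodity $k$, with multiplicity, as $P_k(1),\dots,P_k(q)$. List the sets of resource $a$ as $T_a(1),\dots,T_a(q)$. By the marginal equations in (1), there are permutations $\pi_{a,k}$ of $[q]$ such that
$$k\in T_a(y)\iff a\in P_k(\pi_{a,k}(y)).\tag{3}$$

Let $\hat H$ have vertex set $V(H)\times[q]$. For each test $\tau=(a,\theta)$ of $H$, join $(\tau,y)$ to $((k,\theta_k),\pi_{a,k}(y))$ for all $k$ and $y$. This graph is a covering of $H$. So its girth exceeds $2L$, and the vertices $(v,y)$ and $(v,y')$ are at distance more than $2L$ when $y\ne y'$.

For a constant $\lambda\in(0,1)$, define a matrix on the vertices of $\hat H$ by
$$\Gamma(u,u')=\lambda^{\mathrm{dist}(u,u')}\,\mathbf 1[\mathrm{dist}(u,u')\le L]+(1-\lambda)\,\mathbf 1[u=u'].$$
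We claim that, for large $m$, $\Gamma$ is positive definite on every set $U$ of at most $\lambda^{-L/5}$ vertices.

Let $Y$ be the subgraph formed by $U$ and all paths of length at most $L$ between vertices of $U$. It has $n_Y\le(L+1)|U|^2$ vertices. Let the matrix $W_j$ count the non-backtracking walks of length $j$ in $Y$. By the girth condition, distinct such walks of length at most $L$ from one vertex have distinct ends. Hence the row sums of $W_j$ are at most $n_Y^{\lceil j/L\rceil}$. Since $\lambda^Ln_Y\to0$, the series $W(t)=\sum_jt^jW_j$ converges uniformly on $[0,\lambda]$.

Let $\mathrm{Adj}$ and $\mathrm{Deg}$ be the adjacency and degree matrices of $Y$. We have $W_2=\mathrm{Adj}^2-\mathrm{Deg}$, and $W_{j+1}=W_j\mathrm{Adj}-W_{j-1}(\mathrm{Deg}-\mathrm{Id})$ for $j\ge2$. This gives the classical identity [18]
$$W(t)\big(\mathrm{Id}-t\,\mathrm{Adj}+t^2(\mathrm{Deg}-\mathrm{Id})\big)=(1-t^2)\,\mathrm{Id}.$$
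So $W(t)$ is symmetric and invertible on $[0,\lambda]$. As $W(0)=\mathrm{Id}$, continuity shows that $W(\lambda)$ is positive definite.

On $U$, the terms $j\le L$ of $W(\lambda)$ give exactly the first summand of $\Gamma$. The other terms form a symmetric nonnegative matrix whose row sums are at most
$$\sum_{i\ge1}L\lambda^{iL}n_Y^{i+1}\le2L\lambda^Ln_Y^2=o(1).$$
Its norm is eventually less than $1-\lambda$, which proves the claim.

*The local solution.* Choose $\delta>0$ with $qm^\delta\le\lambda^{-L/5}$ for large $m$. Given a set of at most $m^\delta$ vertices $v$ of $H$, draw a centred Gaussian vector with covariance $\Gamma$ on the corresponding vertices $(v,y)$. Let $y_v$ be the index of the largest of the $q$ coordinates of $v$. A player $v=(k,i)$ takes the path $P_k(y_v)$. These distributions agree on common subsets, because $\Gamma$ is defined globally.

Apply this to a test $\tau=(a,\theta)$ together with its players. The $q$ coordinates of $\tau$ are independent and identically distributed, with variance $2-\lambda$, so $y_\tau$ is uniform. Coordinates at adjacent vertices of $\hat H$ differ by a Gaussian of variance $4(1-\lambda)$. As $\lambda\to1$, the probability that $y_{(k,\theta_k)}=\pi_{a,k}(y_\tau)$ for all $k$ therefore tends to one, at a rate depending only on $q$ and $|K|$.

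On this event, by (3), the set of commodities using $a$ is $T_a(y_\tau)$. For $\lambda$ close to one, $\tilde{\mathbb E}\gamma_\tau$ thus exceeds the cost of $a$ in AM by at most $\varepsilon/|A|$. The tests of $a$ have total weight at most one, and (b) follows. $\square$

This proof is not specific to flows. With values in place of paths, and local assignments in place of the sets $T_a(y)$, it extends the result of [11] to polynomially many Sherali–Adams levels.

### 3.3. From tests to networks

We now build one ordinary network that represents all the tests at once. Its commodities are free to use any path.

**Lemma 4.** *Let $I$ be an ordered system and $\varepsilon\in(0,1)$. For every $m\ge2$, there is an acyclic instance of size $m^{O(1)}$, using only the demands of $I$, with the following properties. Each test $\tau=(a,\theta)$ owns a nonempty set $A_\tau$ of arcs with cost function $g_a$. Writing $\bar\gamma_\tau(x)$ for the average cost of these arcs under a routing $x$:*

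*(a) for every path assignment $X$, some unsplittable routing $x$ has $\bar\gamma_\tau(x)=\gamma_\tau(X)$ for all $\tau$;*

*(b) for every routing $x$, some random assignment $X$ has $\bar\gamma_\tau(x)\ge\mathbb E\gamma_\tau(X)-\varepsilon$ for all $\tau$.*

*Proof. A gadget.* Number the players $1,\dots,M$, where $M=|K|m$, and give player $v$ the direction $u_v=(v,v^2)$. Fix a resource $a$ and number its tests $1,\dots,E$, where $E=m^{|K|}$. Let $p=EM^2+1$.

The gadget of $a$ has node-disjoint arcs $e(t,\omega)$, for $t\in[E]$ and $\omega\in\mathbb Z_p^2$. Arc $e(t,\omega)$ belongs to test $t$. Each player $v$ whose commodity can use $a$ has a *wire* for each $\omega\in\mathbb Z_p^2$. The wire starts at its own entry node, traverses $e(t,\omega+tu_v)$ for the tests $t$ containing $v$, in increasing order, and ends at its own exit node. New arcs, called *connectors*, join these pieces. The wires of one player are disjoint.

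Each wire is the only path from its entry to its exit. Indeed, any such path has the same first and last test arcs as the wire. Between them, suppose that its $i$th connector belongs to player $v_i$ and increases $t$ by $\Delta_i>0$. Then
$$\sum_i\Delta_i(u_{v_i}-u_v)\equiv0\pmod p.$$
Both coordinates of the sum have absolute value less than $p$, so both vanish. It follows that $\sum_i\Delta_i(v_i-v)^2=0$. All connectors therefore belong to $v$, and the path is the wire.

*The network.* Let $\Lambda$ be a constant and $N'$ an integer, both chosen below, and put $N=N'p^2$. Each player $(k,i)$ has $N$ commodities of demand $\rho_k$, each with a private copy of $G_k$.

Each resource $a$ has $\Lambda$ *stages*, and each stage consists of $N'$ disjoint copies of the gadget of $a$. In each stage, match the $N$ commodities of each participating player to its $N$ wires by an independent uniform bijection. In each private copy, replace the arc labelled $a$ by the $\Lambda$ wires of that commodity, in series.

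Order the stages by resource, and then by position in the series. Since $I$ is ordered, every directed path meets the stages in increasing order, and the network is acyclic.

*Mixing.* Put $\eta=\varepsilon/(1+C)$. Fix a test, and give each commodity of its participating players a flow value in $\{0,1/h,\dots,1\}$. Consider the average cost of the $\Lambda N$ arcs of the test. Its mean is the expected cost obtained by sampling one commodity of each player independently.

This average depends on at most $\Lambda|K|$ random bijections, and a transposition changes it by at most $2C/(\Lambda N)$. By Azuma's inequality, it deviates from its mean by more than $\eta$ with probability at most
$$2\exp\big(-\eta^2\Lambda N/(8C^2|K|)\big).$$
There are $|A|m^{|K|}$ tests and at most $(h+1)^{|K|N}$ choices of values for each, and $N\ge m$. For a large constant $\Lambda$, with probability at least $3/4$, no such deviation occurs.

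*Unintended paths.* Call a commodity *bad* if some path from its origin to its destination leaves its private copy, wires included. Such a path first leaves the copy inside a gadget. By the uniqueness of wires, it exits that gadget on the wire of another commodity. To reach its destination, it must change back in a later stage.

Fix a commodity, and let $R_0$ contain it alone. Obtain $R_j$ from $R_{j-1}$ by adding all commodities that share a gadget of stage $j$ with a member of $R_{j-1}$. Then $|R_j|\le(Mp^2)^j$. If the fixed commodity is bad, then in some stage $j$ it shares a gadget with another member of $R_{j-1}$. The set $R_{j-1}$ is independent of stage $j$, so this has probability at most
$$\Lambda|A|\,(Mp^2)^{\Lambda|A|}/N'.$$
Choose $N'=m^{O(1)}$ so that this is at most $\eta/(4M)$. With probability at least $3/4$, there are then at most $\eta N$ bad commodities.

Fix an outcome with both properties. Delete the bad commodities, but keep the graph. Let $A_\tau$ consist of the arcs of $\tau$ that lie on no wire of a bad commodity. This excludes at most a fraction $\eta$ of the arcs of $\tau$.

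For (a), route every commodity along the path that $X$ gives its player.

For (b), note that each remaining commodity stays in its private copy, since a flow in an acyclic graph is a combination of paths. Its flow is thus a flow in $G_k$. Give the deleted commodities arbitrary paths, and let each player independently copy a uniformly random one of its $N$ commodities. By mixing, and because rounding does not increase costs, $\bar\gamma_\tau(x)\ge\mathbb E\gamma_\tau(X)-\eta-\eta C$. $\square$

### 3.4. The lower bound

We use the lifting theorem of Kothari, Meka and Raghavendra [12]. For $\psi:\{0,1\}^\nu\to\mathbb R_{\ge0}$, let $\deg\psi$ be its degree as a multilinear polynomial. Let $\deg_+\psi$ be the least $d$ such that $\psi$ is a sum of nonnegative functions of at most $d$ variables each.

The theorem provides constants $\kappa_0,C_0>0$, and maps $\chi:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$, with the following property. If $\psi$ has mean one and $\ell\ge C_0\log\nu$, then the matrix
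$$\big[\psi(\chi(\xi_1,\zeta_1),\dots,\chi(\xi_\nu,\zeta_\nu))\big]_{\xi,\zeta\in(\{0,1\}^\ell)^\nu}\tag{4}$$
has nonnegative rank at least $2^{\kappa_0\ell(\deg_+(\psi+1/\nu)-8\deg\psi)}$.

**Theorem 5.** *Consider either the unsplittable or the splittable problem. Let $I$ be an instance or a system, and let*
$$z_{AM}(I)<z_0<z_1<\mathrm{opt}(I).$$
*There are $\kappa>0$ and acyclic instances $I^*$ of arbitrarily large size $n$, using only the demands and cost functions of $I$, with the following property. For every formulation of $I^*$ of size at most $2^{n^\kappa}$, there are weights $w$ for which its bound is less than $z_0$, while $\mathrm{opt}(I^*(w))>z_1$.*

*Proof.* Pass to a system, and fix $h$ with $\mathrm{opt}_h(I)>z_1$. By Lemma 2 we may assume that $I$ is ordered, since multipliers of cost functions can be absorbed into $w$. Choose $\varepsilon\in(0,1)$ with
$$z_{AM}(I)+\varepsilon<z_0,\qquad \mathrm{opt}_h(I)-(1+|A|)\varepsilon>z_1.$$
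For large $m$, take $F$ and the local solution from Lemma 3.

Encode the paths of each $G_k$ by a surjection from $\{0,1\}^B$, with $B$ constant. On path assignments, $F$ becomes a function of $\nu=B|K|m$ bits, of degree at most $B|K|$. The function $F-z_0$ is positive, and its mean $\mu$ is at most $C|A|$. Put $\psi=(F-z_0)/\mu$.

Fix one code for each path. By consistency, the local solution defines a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $m^\delta$. It is nonnegative on every nonnegative function of at most $m^\delta$ bits. However, $\tilde{\mathbb E}\psi$ is at most a negative constant. Hence $\deg_+(\psi+1/\nu)>m^\delta$ for large $m$. With $\ell=\lceil C_0\log\nu\rceil$, the matrix (4) has nonnegative rank $2^{\Omega(m^\delta)}$.

Let $I^*$ be the instance of Lemma 4 for $m'=m2^{\ell B}=m^{O(1)}$. Arcs outside the sets $A_\tau$ receive any cost function of $I$, and will have weight zero. Name the players $(k,i,\omega)$, with $\omega\in(\{0,1\}^\ell)^B$. For a row $\xi$ and a column $\zeta$ of (4), let $\xi^{k,i}$ and $\zeta^{k,i}$ be the $B$ blocks that belong to the bits of $(k,i)$.

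A row $\xi$ defines weights $w_\xi$. Identify each player $(k,i)$ of $F$ with $(k,i,\xi^{k,i})$, and spread the weight of each test $\tau$ evenly over $A_\tau$. By Lemmas 4(b) and 3(a),
$$\mathrm{opt}(I^*(w_\xi))\ge\mathrm{opt}_h(I)-\varepsilon-|A|\varepsilon>z_1.$$

A column $\zeta$ defines a path assignment, in which $(k,i,\omega)$ takes the path encoded by applying $\chi$ blockwise to $\omega$ and $\zeta^{k,i}$. Let $x_\zeta$ be the routing given by Lemma 4(a). The cost of $x_\zeta$ under $w_\xi$, minus $z_0$, is $\mu$ times the entry $(\xi,\zeta)$ of (4).

Suppose that a formulation of size $R$ has bound at least $z_0$ for every $w_\xi$. By Farkas' lemma, on $Q$ the function $\Phi_{w_\xi}-z_0$ is a nonnegative combination of the constant one and the $R$ slacks. Evaluating at the points $q_{x_\zeta}$ shows that (4) has nonnegative rank at most $R+1$. Thus $R\ge2^{\Omega(m^\delta)}$. Since $I^*$ has size $m^{O(1)}$, the theorem follows. $\square$

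**Corollary 6.** *For the unsplittable problem and every class $(\mathcal G,D)$, the gap of every subexponential model is at least the gap of AM. If $D$ is finite, the gap of AM is attained by a model of polynomial size.*

*Proof.* Take any weighted instance of the class with $z_{AM}<\mathrm{opt}$. Apply Theorem 5 with $z_0$ close to $z_{AM}$ and $z_1$ close to the optimum. For the second claim, use Lemma 1(a) with $U\le(|K|+1)^{|D|}$. $\square$

For arbitrary demands, Lemma 1(b) shows that polynomial size comes arbitrarily close to this gap, provided that $\mathcal G$ is a finite set of continuous functions with $c^1>0$.

## 4. Convex case

Assume now that the cost functions are convex, so that $f^1=0$ and $f^s\le0$. The Strong Model (SM) of [1] splits each flow variable as $x_a^k=\sum_sx_a^{ks}$. We omit the index $a$ when discussing one arc. The LP relaxation of SM charges the arc $\sum_s(f^sy^s+c^s\sum_k\rho_kx^{ks})$, where the variables are nonnegative and satisfy

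$$
\begin{aligned}
&\sum_sy^s\le1,&&\text{(5a)}\\
&\sum_k\rho_kx^{ks}\le b^sy^s\qquad(s<|S|),&&\text{(5b)}\\
&b^{s-1}y^s\le\sum_k\min(\rho_k,b^{s-1})\,x^{ks},&&\text{(5c)}\\
&x^{ks}=0\quad\text{if }\rho_k>b^s.&&\text{(5d)}
\end{aligned}
$$

Define the lifted coefficients
$$\varphi^s(\rho)=\begin{cases}c^s\rho,&\rho\le b^s,\\ g(\rho)-f^s,&\rho>b^s.\end{cases}$$
We call the following LP the *Lifted Model* (LM):

$$
\begin{aligned}
\min\quad&\sum_a\gamma_a\\
\text{s.t.}\quad&x^k\in\mathcal F_k,&&k\in K,\\
&\gamma_a\ge f_a^s+\sum_k\varphi_a^s(\rho_k)\,x_a^k,&&a\in A,\ s\in S_a.
\end{aligned}
\tag{6}
$$

It differs from Basic Model 2 of [1] only in having $\varphi_a^s(\rho_k)$ in place of $c_a^s\rho_k$. The next theorem supplies the compact and strong model asked for in [1].

**Theorem 7.** *For a convex cost function and $x\in[0,1]^K$, the least cost allowed by (5), subject to $\sum_sx^{ks}=x^k$, is*
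$$\max_s\Big(f^s+\sum_k\varphi^s(\rho_k)x^k\Big).$$
*Consequently, LM and SM have the same LP bound.*

*Proof.* Put $\Delta_j=c^{j+1}-c^j\ge0$. Then $f^{j+1}=f^j-\Delta_jb^j$, and
$$\varphi^s(\rho)=c^s\rho+\sum_{s\le j<|S|}\Delta_j(\rho-b^j)^+.$$
Take a solution of (5) and fix $s$. For each segment $r$, consider
$$f^ry^r+c^r\sum_k\rho_kx^{kr}-f^sy^r-\sum_k\varphi^s(\rho_k)x^{kr}.$$
By (5d), only demands $\rho_k\le b^r$ occur. If $r\le s$, the expression equals
$$\sum_{j=r}^{s-1}\Delta_j\Big(b^jy^r-\sum_k\rho_kx^{kr}\Big),$$
which is nonnegative by (5b). If $r>s$, it equals
$$\sum_{j=s}^{r-1}\Delta_j\Big(\sum_k\min(\rho_k,b^j)x^{kr}-b^jy^r\Big).$$
This is nonnegative by (5c), because $\min(\rho,b)/b$ is nonincreasing in $b$. Summing over $r$, and using $f^s\le0$ and (5a), shows that the cost is at least the stated maximum. This part holds for all $x\ge0$.

For the converse, put $t_0=0$ if $\sum_kx^k\le1$. Otherwise, choose $t_0>0$ with $\sum_kx^k\min(1,\rho_k/t_0)=1$. Define
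$$t_k=\max(\rho_k,t_0),\qquad p_k=\rho_kx^k/t_k.\tag{7}$$
Then $\sum_kp_k\le1$, with equality if $t_0>0$. Place all of $x^k$ on the segment $r$ with $b^{r-1}<t_k\le b^r$, and let it contribute $p_k$ to $y^r$. Each contribution satisfies (5b)–(5d) by itself. Their sum is therefore feasible, and it costs $\sum_kp_kg(t_k)$.

Let $s$ be a segment containing $t_0$, with $s=1$ if $t_0=0$. Checking the cases $\rho_k\le t_0$ and $\rho_k>t_0$ gives $p_kg(t_k)=f^sp_k+\varphi^s(\rho_k)x^k$. The cost is thus $f^s+\sum_k\varphi^s(\rho_k)x^k$.

Finally, the coefficients $\varphi^s$ are nonnegative. So LM has an optimal solution with acyclic flows, and its flow values lie in $[0,1]$. $\square$

If the last breakpoint is a finite capacity, the same proof applies once LM includes the capacity constraint and excludes larger demands from the arc.

To compute gaps we use one family of systems, denoted $\Sigma(g,N,R,\rho)$. It has $N$ commodities of demand $\rho$, each with $R$ parallel paths. Its resources are the vectors $\theta\in[R]^N$, each with cost function $g/R^N$. Path $i$ of commodity $k$ traverses the resources with $\theta_k=i$.

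Let $Z$ be a Poisson variable with mean one. The *Poisson ratio* of $g$ is
$$\alpha(g)=\sup_{t>0}\frac{\mathbb E\,g(tZ)}{g(t)}.$$

**Theorem 8.** *Let $\mathcal G$ consist of convex cost functions with $c^1>0$, and allow arbitrary demands. For the unsplittable problem, LM and SM have gap exactly $\sup_{g\in\mathcal G}\alpha(g)$, and no subexponential model has a smaller gap.*

*Proof.* The upper bound adapts the Poisson comparison of [8]. Take an optimal solution of LM with acyclic flows. Route each commodity independently on a random path of its flow decomposition.

Fix an arc. Its load is $\sum_k\rho_kB_k$, where the $B_k$ are independent Bernoulli variables with means $x^k$. In the notation of (7), LM charges the arc $\sum_kp_kg(t_k)$.

Let $Z_k$ be independent Poisson variables with means $p_k$. For a convex function $\phi$, the ratio $(\phi(l)-\phi(0))/l$ is nondecreasing. Since $t_k\ge\rho_k$ and $t_kp_k=\rho_kx^k$, this gives $\mathbb E\phi(\rho_kB_k)\le\mathbb E\phi(t_kZ_k)$. Replacing one summand at a time, we see that the expected cost is at most $\mathbb E\,g(\sum_kt_kZ_k)$.

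The sum $\sum_kt_kZ_k$ has the law of $Y_1+\dots+Y_Z$. Here the $Y_i$ are independent of each other and of $Z$, and equal $t_k$ with probability $p_k$ and zero otherwise. By convexity,
$$\mathbb E\,g(Y_1+\dots+Y_Z)\le\mathbb E\,g(ZY_1)\le\alpha(g)\sum_kp_kg(t_k).$$
This proves the upper bound.

For the lower bound, consider $\Sigma(g,N,N,t)$ with $t$ rational. In AM, split each commodity evenly, and give each resource a uniformly random singleton. This costs $g(t)$. Under any unsplittable routing, the number of commodities on a uniformly random resource is binomial with parameters $N$ and $1/N$. The optimum therefore tends to $\mathbb E\,g(tZ)$ as $N\to\infty$. By Theorem 5, every subexponential model has gap at least $\alpha(g)$, and this includes LM and SM. $\square$

On each segment, the ratio defining $\alpha(g)$ is quasiconvex, so it suffices to evaluate it at the breakpoints. For the Fortz–Thorup function [19] used in [1], the maximum is at utilization $2/3$, and $\alpha(g)\approx503$. The small gaps observed in [1] are therefore a property of the test instances, which no subexponential model can guarantee.

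## 5. Non-convex case

For non-convex costs, [1] uses a model SM-n for unsplittable flows, and compares it with the model SM-r of [3] for splittable flows. Both LP relaxations have the objective of SM, and impose on each arc
$$\sum_sy^s\le1,\qquad0\le x^{ks}\le y^s,\qquad b^{s-1}y^s\le\sum_k\rho_kx^{ks}\le b^sy^s.\tag{8}$$
The last inequality is omitted when $b^s=\infty$. SM-n also includes (5d).

**Theorem 9.** *Let $D=\{\rho\}$, and suppose that all finite breakpoints of the functions in $\mathcal G$ are multiples of $\rho$. Among subexponential models, SM-n has the least gap for the unsplittable problem, and SM-r has the least gap for the splittable problem.*

*Proof.* Constraint (5d) is void, and each polytope $\{x\in[0,1]^K:b^{s-1}\le\rho\sum_kx^k\le b^s\}$ is integral. A solution of (8) therefore gives a distribution on pairs $(T,s)$ with $b^{s-1}\le\rho(T)\le b^s$, the remaining mass going to the empty set. By lower semi-continuity, such a pair is charged at least $g(\rho(T))$.

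Conversely, each nonempty $T$ has a segment on which it is charged exactly $g(\rho(T))$. Both models thus have bound $z_{AM}$. Apply Theorem 5 to the respective problem, as in Corollary 6. $\square$

With arbitrary demands, the splittable problem has an explicit answer. Let $\check g$ be the lower convex envelope of $g$ on $[0,\infty)$, and put
$$\beta(g)=\sup\{g(l)/\check g(l):g(l)>0\}.$$

**Theorem 10.** *Let $\mathcal G$ consist of nonzero cost functions, and allow arbitrary demands. For the splittable problem, the least gap of a subexponential model is $\sup_{g\in\mathcal G}\beta(g)$. It is attained by the basic model, which prices each arc by $\check g$.*

*Proof.* The LP relaxation of the basic multiple choice model prices each arc by $\check g$ [2]. Its optimal flow is a feasible splittable routing, whose true cost is at most $\sup_g\beta(g)$ times the bound.

For the lower bound, fix $g$, a rational $l>0$ and $\varepsilon>0$. Rational loads suffice, since $g$ is left-continuous and $\check g$ is nondecreasing. By continuity of $\check g$ at $l$, there is a two-valued random load $Y\ge0$ with $\mathbb EY>l$ and $\mathbb E\,g(Y)\le\check g(l)+\varepsilon$. Choose an integer $R\ge\max Y/l$, and consider $\Sigma(g,N,R,\rho)$ with $\rho=Rl/N$ and $N$ large.

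In AM, split each commodity evenly. Give each resource a uniformly random set of $\lfloor Y/\rho\rfloor$ commodities. For large $N$, each marginal is at least $1/R$, and we remove commodities at random to make it exactly $1/R$. Hence $z_{AM}\le\check g(l)+\varepsilon$.

Under any splittable routing, the load of a uniformly random resource is a sum of independent variables in $[0,\rho]$. It has mean $l$ and variance at most $\rho l$, which tends to zero. By lower semi-continuity, the optimum is at least $g(l)-\varepsilon$ for large $N$. Theorem 5 completes the proof. $\square$

## 6. Summary and conclusions

We have determined the best worst-case guarantee of a subexponential linear model for unsplittable flows with piecewise linear costs on directed networks. For every set of cost functions and demands, it is the gap of the arc-by-arc convexification. For convex costs with positive slopes and arbitrary demands, this guarantee is reached by changing the coefficients of the smallest model in [1]. That change also reproduces the bound of the Strong Model on every instance.

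The lower bound is a worst-case statement, and inequalities that couple several arcs may still help on particular networks. It does not cover constraints chosen after the weights are known, semidefinite models, or hard capacities. The networks that we construct are directed, and the corresponding question for undirected or planar networks remains open here. So does the splittable problem with a general finite set of demands, where AM need not be a relaxation.
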